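\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}
\begin{document}

\title{Proximal Point Method for Chebyshev Functions\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the functions on a Hadamard manifold for which the proximal point method is well defined for every choice of its parameters. They are characterized by a subgradient inequality involving Busemann functions, and they include nonconvex functions unless the manifold is flat. We prove that well definedness alone makes the method minimize the function. With a constant parameter and a nonempty solution set, the error after $k$ steps is $O(k^{-1/3})$, and this order is attained on the hyperbolic plane. If the solution set is also bounded, the iterates converge to a minimizer and the error is $o(1/k)$.
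\end{abstract}

\section{Introduction}
Let $M$ be a Hadamard manifold with distance $d$. To minimize a function $f$ on $M$, the proximal point method takes positive numbers $\lambda_k$ and a point $p^0$, and computes
\begin{equation}\label{ppm}
p^{k+1}:=\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad k=0,1,\ldots.
\end{equation}
For convex $f$, Ferreira and Oliveira \cite{FO} showed that every subproblem has exactly one solution, and that the iterates converge to a minimizer when one exists and $\sum1/\lambda_k=\infty$. With a constant parameter the error is then $O(1/k)$; see \cite{Guler} and \cite{Bacak}. Bento, Ferreira and Oliveira \cite{BFO} treated a nonconvex maximum of finitely many functions whose gradients are Lipschitz with constants $L_i$. They impose $\lambda_k>\max_iL_i$ to make \eqref{ppm} well defined. To obtain convergence to a minimizer, they assume in addition that $f$ is convex on a level set and that its subgradients stay away from zero outside that set. Another route to convergence is to assume a Kurdyka--{\L}ojasiewicz inequality, as in \cite{BCO}.

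In Euclidean space a lower bound on $\lambda_k$ cannot be avoided. Wang \cite{Wang}, extending the Bunt--Motzkin theorem on Chebyshev sets, proved that a proper lower semicontinuous function on $\mathbb R^n$ which is bounded below is convex if all its proximal subproblems are uniquely solvable. Curved spaces behave differently, since the exterior of a horoball in hyperbolic space has unique nearest points and is not convex. For Chebyshev sets outside linear spaces, see \cite{Busemann} and \cite{AFLN}.

This suggests the following question. {\it For which functions on a Hadamard manifold is \eqref{ppm} well defined with no lower bound on $\lambda_k$, and does the method minimize them without further assumptions?} We call them Chebyshev functions, and we show that they are exactly those satisfying
\begin{equation}\label{bus}
f(q)\ge f(p)-B_\xi(q),\qquad p,q\in M,\quad \xi\in\partial f(p),
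\end{equation}
where $B_\xi$ is $\|\xi\|$ times the Busemann function of the ray from $p$ in the direction $\xi$. The method does minimize them, but not as it minimizes convex functions. The iterates may escape to infinity although minimizers exist, and the exact worst-case order of the error is $k^{-1/3}$. A nonempty bounded solution set restores the behavior of the convex case.

Inequality \eqref{bus} was proved for convex functions in \cite[Theorem 15]{FGLNZ}, and minorants of the same kind underlie the conjugates of \cite{BCM} and \cite{Hirai}. The minorants of \cite{GLLN} and \cite{CK} have the opposite sign and define a subclass of the convex functions. As far as we know, the equivalence of \eqref{bus} with well definedness, the convergence theorem for this nonconvex class and the sharp exponent $1/3$ are new.

The paper is arranged as follows. Section \ref{sec:not} fixes the notation, and Section \ref{sec:bus} collects what we need about Busemann functions. Section \ref{sec:well} characterizes well definedness, first in general and then, by a second order condition, for a maximum of smooth functions. Section \ref{sec:ppm} states the main results and proves the convergence theorem. Section \ref{sec:ex} constructs the example attaining the order $k^{-1/3}$ and gives examples on positive definite matrices. A lemma on polygonal lines is left to the Appendix.

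\subsection{Notation and terminology}\label{sec:not}
Throughout, $M$ is a Hadamard manifold of finite dimension $n$, that is, a complete simply connected Riemannian manifold of nonpositive curvature. Each $\exp_p$ is a diffeomorphism, $d^2$ is smooth, and
\begin{equation}\label{comp}
d(\exp_pu,\exp_pv)\ge\|u-v\|,\qquad u,v\in T_pM.
\end{equation}
{\it Objective functions $f:M\to\mathbb R\cup\{+\infty\}$ are always assumed to be proper, lower semicontinuous and bounded below.} We write $f^*=\inf f$ and $U^*=\{p:f(p)=f^*\}$. If $f(p)<\infty$, the {\it proximal subdifferential} $\partial f(p)$ is the set of $\xi\in T_pM$ such that, for some $C>0$ and all $q$ near $p$,
\begin{equation}\label{psub}
f(q)\ge f(p)+\langle\xi,\exp_p^{-1}q\rangle-Cd^2(p,q).
\end{equation}
As $f$ is bounded below, \eqref{psub} holds for all $q\in M$ once $C$ is enlarged. For $t>0$ put
\[
E_tf(z):=\min_{p\in M}\Big\{f(p)+\frac{1}{2t}d^2(p,z)\Big\},
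\]
and let $P_t(z)$ be the nonempty set where the minimum is attained. Thus $t$ plays the role of $1/\lambda_k$. The map $(t,z)\mapsto P_t(z)$ has closed graph and sends bounded sets to bounded sets. Hence $P_t$ is continuous if it is single-valued, and the continuity is joint in $(t,z)$ if all $P_t$ are single-valued. If $f(z)<\infty$ and $p\in P_t(z)$, then $f(p)\le f(z)$ and $d^2(p,z)\le2t(f(z)-f^*)$, so $P_t(z)\to z$ as $t\to0$.

\section{Busemann functions on Hadamard manifolds}\label{sec:bus}
Here we describe the limit of the proximal term as its weight tends to zero. The {\it Busemann function} of a unit speed geodesic ray $\gamma$ is $b(q):=\lim_{r\to\infty}(d(q,\gamma(r))-r)$.

\begin{proposition}\label{p:known}
The function $b$ is convex and of class $C^2$, with $\|\grad b\|=1$ and $b(\gamma(s))=-s$. For each $q$, the function $b-b(q)$ is the Busemann function of the ray from $q$ with velocity $-\grad b(q)$. In a parallel orthonormal frame normal to $\gamma$, the Jacobi equation has an invertible matrix solution $A$ with $A(0)=I$ and $\|A(s)\|\le1$ for $s\ge0$, and $\Hess b=-A'A^{-1}$ on the normal spaces of $\gamma$.
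\end{proposition}
\begin{proof}
See \cite{HI} and \cite{Esch}.
\end{proof}

For $\xi\in T_pM$ and $t>0$ define
\[
B^t_\xi(q):=\frac{d^2(q,\exp_pt\xi)-t^2\|\xi\|^2}{2t},\qquad B_\xi(q):=\lim_{t\to\infty}B^t_\xi(q).
\]
Then $B_0=0$, and otherwise $B_\xi=\|\xi\|b$, where $b$ belongs to the ray from $p$ in the direction $\xi$. Both $B^t_\xi$ and $B_\xi$ vanish at $p$ and have gradient $-\xi$ there. By the definition of $P_t$,
\begin{equation}\label{PB}
p\in P_t(\exp_pt\xi)\quad\Longleftrightarrow\quad f+B_\xi^t\ge f(p)\ \mbox{ on }M.
\end{equation}

\begin{lemma}\label{l:mono}
If $q\neq p$, then $B^t_\xi(q)$ is strictly decreasing in $t$.
\end{lemma}
\begin{proof}
Let $0<s<t$ and $z_t=\exp_pt\xi$. The triangle and Cauchy--Schwarz inequalities give
\[
\frac{d^2(q,z_t)}t\le\frac{\big(d(q,z_s)+(t-s)\|\xi\|\big)^2}t\le\frac{d^2(q,z_s)}s+(t-s)\|\xi\|^2,
\]
that is, $B^t_\xi(q)\le B^s_\xi(q)$. In case of equality, $d(q,z_s)=s\|\xi\|$ and $z_s$ lies on the segment from $q$ to $z_t$. Then $q=p$.
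\end{proof}

Denote by $H^t_\xi$ and $H^\infty_\xi$ the Hessians at $p$ of $B^t_\xi$ and $B_\xi$, regarded as quadratic forms. We have $H^\infty_{a\xi}=aH^\infty_\xi$ for $a\ge0$, and $H^t_\xi(v)\ge\|v\|^2/t$ by \eqref{comp}.

\begin{lemma}\label{l:hess}
If $0<t<\tau\le\infty$ and $v\ne0$, then $0<H^t_\xi(v)-H^\tau_\xi(v)\le\|v\|^2/t$. Consequently $H^\infty_\xi$ is continuous in $\xi\in TM$, and the Hessians of all Busemann functions are uniformly bounded on each bounded set. If $H^\infty_\xi=0$ for all $\xi$, then $M$ is flat.
\end{lemma}
\begin{proof}
The inequalities are clear for $\xi=0$. Otherwise take $\gamma$, $b$ and $A$ for the direction $\xi$, and let $S(r)=\int_0^r(A^TA)^{-1}ds$. This matrix is strictly increasing in $r$, and $S(r)\ge rI$. The usual reduction of order shows that $A(s)(I-S(s)S(r)^{-1})$ is the Jacobi matrix equal to $I$ at $s=0$ and to $0$ at $s=r$. So the Hessian of $d(\cdot,\gamma(r))$ at $p$ equals $\Hess b+S(r)^{-1}$ on $\xi^\perp$. Therefore $H^t_\xi-H_\xi^\infty$ is the direct sum of $1/t$ on $\mathbb R\xi$ and $\|\xi\|S(t\|\xi\|)^{-1}$ on $\xi^\perp$, which proves the inequalities.

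Thus $H^\infty$ is a uniform limit of continuous forms. By Proposition \ref{p:known}, $\Hess b(q)=H^\infty_{-\grad b(q)}$, and the uniform bound follows. Finally, if $H^\infty\equiv0$, then $A'\equiv0$ along every ray, and the Jacobi equation shows that the curvature vanishes.
\end{proof}

\section{Well definedness of the method}\label{sec:well}
In this section we decide when the subproblems in \eqref{ppm} are uniquely solvable. The name below is taken from \cite{Wang}, where it refers to a single value of the parameter.

\begin{definition}
The function $f$ is a Chebyshev function if $P_t(z)$ is a single point for all $t>0$ and $z\in M$.
\end{definition}

\subsection{Lower semicontinuous functions}
The next result is the counterpart for functions of the classical fact that Chebyshev sets in finite dimensional normed spaces are suns; see \cite{Vlasov}. As in that case, the proof is topological.

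\begin{theorem}\label{t:char}
For fixed $t>0$, the map $P_t$ is single-valued on $M$ if and only if
\begin{equation}\label{strict}
f(q)>f(p)-B^t_\xi(q),\qquad q\ne p,\quad\xi\in\partial f(p).
\end{equation}
Moreover, $f$ is a Chebyshev function if and only if \eqref{bus} holds.
\end{theorem}
\begin{proof}
If $p\in P_t(z)$, then $\xi=t^{-1}\exp_p^{-1}z$ belongs to $\partial f(p)$, because $d^2$ is smooth. For this $\xi$, \eqref{strict} says that $P_t(z)=\{p\}$.

Conversely, let $P_t$ be single-valued. For $0<s<t$ consider the continuous map
\[
G_s:M\to M,\qquad G_s(z):=\exp_{P_t(z)}\Big(\frac st\exp^{-1}_{P_t(z)}z\Big).
\]
By \eqref{PB} and Lemma \ref{l:mono},
\begin{equation}\label{PG}
P_s(G_s(z))=\{P_t(z)\}.
\end{equation}
So $G_s(z)$ determines $P_t(z)$, and these two points determine $z$. Hence $G_s$ is injective, and its image is open by invariance of domain. If $\{G_s(z_j)\}$ is bounded, then $\{P_t(z_j)\}$ is bounded by \eqref{PG}, and so is $\{z_j\}$. Hence the image is also closed, and $G_s$ is onto.

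Now take $\xi\in\partial f(p)$, with \eqref{psub} valid on all of $M$, and choose $s<t$ with $1/(2s)\ge C$. From \eqref{comp} we get $B^s_\xi(q)\ge-\langle\xi,\exp_p^{-1}q\rangle+d^2(p,q)/(2s)$, so $p\in P_s(\exp_ps\xi)$. Write $\exp_ps\xi=G_s(z)$. Then \eqref{PG} gives $P_t(z)=p$, and the definition of $G_s$ gives $z=\exp_pt\xi$. This is \eqref{strict}.

By Lemma \ref{l:mono}, \eqref{strict} holds for all $t$ if and only if \eqref{bus} holds.
\end{proof}

\begin{remark}
For a Chebyshev function, $0\in\partial f(p)$ implies $p\in U^*$. Also, by \eqref{strict}, the solution of a subproblem is its only stationary point.
\end{remark}

\begin{proposition}\label{p:oper}
Let $f$ be a Chebyshev function on $M$.
\begin{itemize}
\item[i)] $E_sf$ is a Chebyshev function of class $C^1$ for each $s>0$. Its gradient at $z$ is $\eta=-s^{-1}\exp_z^{-1}p$, where $p=P_s(z)$, and
\begin{equation}\label{sand}
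E_sf(z)-B_\eta\le E_sf\le f(p)+\frac1{2s}d^2(\cdot,p),
\end{equation}
with equalities at $z$.
\item[ii)] If $\pi:N\to M$ is a Riemannian submersion from a Hadamard manifold, then $f\circ\pi$ is a Chebyshev function, and $\pi$ maps its proximal sequences to those of $f$.
\end{itemize}
\end{proposition}
\begin{proof}
i) Let $\xi=s^{-1}\exp_p^{-1}z$. The vector $\eta$ is the velocity at $z$ of $\tau\mapsto\exp_p\tau\xi$, so $B_\eta=B_\xi+s\|\xi\|^2$. Since $B_\xi$ is $\|\xi\|$-Lipschitz, \eqref{bus} yields
\[
E_sf\ge f(p)-B_\xi-s\|\xi\|^2/2=E_sf(z)-B_\eta.
\]
The upper bound in \eqref{sand} is obvious. Both bounds have the value $E_sf(z)$ and the gradient $\eta$ at $z$. Hence $\grad E_sf(z)=\eta$, which is continuous in $z$, and the lower bound is \eqref{bus} for $E_sf$.

ii) Fix $z\in N$ and $p\in M$. Every point of $\pi^{-1}(p)$ is at distance at least $d(p,\pi(z))$ from $z$. Equality holds for exactly one point, the end of the horizontal lift at $z$ of the segment from $\pi(z)$ to $p$. So $\pi$ is a bijection between the solution sets of the subproblems centered at $z$ and at $\pi(z)$.
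\end{proof}

\subsection{The maximum of smooth functions}
Let $f=\max_{1\le i\le m}f_i$ with $f_i\in C^2(M)$, and let $I(p)=\{i:f_i(p)=f(p)\}$. A {\it weight at $p$} is a vector $\alpha\ge0$, supported in $I(p)$, with $\sum\alpha_i=1$. Put $\xi_\alpha=\sum\alpha_i\grad f_i(p)$. Let $V_\alpha$ be the space of $v\in T_pM$ for which $\langle\grad f_i(p),v\rangle$ is the same for all $i$ with $\alpha_i>0$.

\begin{theorem}\label{t:max}
Let $0<\tau\le\infty$. If
\begin{equation}\label{second}
\sum_i\alpha_i\Hess f_i(p)(v,v)+H^\tau_{\xi_\alpha}(v)\ge0
\end{equation}
for every $p$, every weight $\alpha$ at $p$ and every $v\in V_\alpha$, then $P_t$ is single-valued for all $t<\tau$. The converse holds if, for every $p$, the vectors $\grad f_i(p)$, $i\in I(p)$, are affinely independent.
\end{theorem}
\begin{proof}
Fix $t<\tau$ and $z$. Put $\psi_i=f_i+d^2(\cdot,z)/(2t)$ and $\psi=\max_i\psi_i$. Call $p$ stationary if $\sum\alpha_i\grad\psi_i(p)=0$ for some weight $\alpha$ at $p$. In that case $z=\exp_pt\xi_\alpha$, and by \eqref{second} and Lemma \ref{l:hess} the form $\sum\alpha_i\Hess\psi_i(p)$ is positive definite on $V_\alpha$.

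Such a point is a strict local minimizer of $\psi$. Otherwise $\psi(\exp_p\varepsilon_jv_j)\le\psi(p)$ with $\varepsilon_j\downarrow0$ and unit vectors $v_j\to v$. Then $\langle\grad\psi_i(p),v\rangle\le0$ for $i\in I(p)$. The weighted sum of these numbers is zero, so $v\in V_\alpha$. Taylor's formula for $\sum\alpha_i\psi_i$ now gives $\sum\alpha_i\Hess\psi_i(p)(v,v)\le0$, a contradiction.

We conclude by a mountain pass argument. Suppose that $\psi$ has two global minimizers $a\neq b$. Let $c$ be the infimum of the numbers $c'$ for which $a$ and $b$ lie in one component of the compact set $\{\psi\le c'\}$. The intersection $K$ of these components over $c'>c$ is a compact connected subset of $\{\psi\le c\}$ containing $a$ and $b$. Since $K$ has no isolated points, no point of $K_c=K\cap\{\psi=c\}$ is a strict local minimizer. Hence $K_c$ contains no stationary point, and in particular $a,b\notin K_c$. A partition of unity gives a smooth vector field $X$, with compact support avoiding $a$ and $b$, such that $\langle\grad\psi_i(p),X(p)\rangle<0$ for $p$ near $K_c$ and $i\in I(p)$. For a small positive time, the flow of $X$ carries $K$ to a compact connected subset of $\{\psi<c\}$ containing $a$ and $b$. This contradicts the definition of $c$.

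For the converse, let $J$ be the support of a weight $\alpha$ at $p$. By affine independence, the set $N$ where the $f_i$, $i\in J$, coincide is a $C^2$ submanifold near $p$ with $T_pN=V_\alpha$, and there are points $p'\to p$ with $I(p')=J$. The function $g=\sum\alpha_if_i$ satisfies $g\le f$, with equality on $N$ near $p'$. Thus $\xi'=\grad g(p')\in\partial f(p')$, and by \eqref{strict} the restriction of $g+B^t_{\xi'}$ to $N$ has a local minimum at $p'$. The gradient of $g+B^t_{\xi'}$ in $M$ vanishes at $p'$, so $\Hess g(p')+H^t_{\xi'}\ge0$ on $T_{p'}N$. Let $p'\to p$ and then $t\to\tau$.
\end{proof}

\begin{remark}
If $\|\Hess f_i\|\le L_i$, then \eqref{second} holds with $1/\tau=\max_iL_i$, which recovers the restriction on $\lambda_k$ in \cite{BFO}. For $m=1$ and $\tau<\infty$, \eqref{second} is the second order condition familiar from optimal transport \cite{CMS}. In curvature $-1$ we have $H^\infty_\xi(v)=\|\xi\|\|v^\perp\|^2$, where $v^\perp$ is the component of $v$ orthogonal to $\xi$. So a $C^2$ objective on hyperbolic space is a Chebyshev function exactly when $\Hess f(v,v)\ge-\|\grad f\|\|v^\perp\|^2$ for all $v$.
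\end{remark}

\begin{corollary}\label{c:flat}
The following are equivalent:
\begin{itemize}
\item[i)] $M$ is flat;
\item[ii)] every Chebyshev function on $M$ is convex;
\item[iii)] the maximum of two finite Chebyshev functions is a Chebyshev function.
\end{itemize}
If $M$ is not flat, some maximum of three smooth functions is a Chebyshev function whose solution set is compact and not convex.
\end{corollary}
\begin{proof}
By Wang's theorem i) implies ii), and ii) implies iii) because convex functions are Chebyshev functions.

Suppose that $M$ is not flat. By Lemma \ref{l:hess} there are orthonormal $\nu,v\in T_pM$ such that $v$ is an eigenvector of $H^\infty_\nu$ with eigenvalue $\beta>0$. Fix $0<\varepsilon<\min\{\beta,1\}$. In the coordinates $u=\exp_p^{-1}(\cdot)$ define
\[
g_+=\frac12+\langle\nu,u\rangle+\frac\varepsilon2\big(\|u\|^2-2\langle v,u\rangle^2\big),\qquad g_-=\frac12-\langle\nu,u\rangle+\frac\varepsilon4\|u\|^2.
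\]
Put $w_\pm=d^2(\cdot,\exp_p(\mp\nu))/2$ and $h_\pm=\max\{w_\pm,g_\pm+\delta\}$, with $\delta>0$. By \eqref{comp}, $w_\pm-g_\pm\ge(1-\varepsilon)\|u\|^2/2$, so $g_\pm+\delta$ is active only within distance $O(\sqrt\delta)$ of $p$. At $p$, both $w_\pm$ and $g_\pm$ have gradient $\pm\nu$, and $\Hess g_\pm+H^\infty_{\pm\nu}$ is positive definite. Also $\Hess w_\pm$ is positive definite everywhere. By continuity, for small $\delta$ the form in \eqref{second} for $h_\pm$, with $\tau=\infty$, is positive definite on the whole tangent space, at every point and for every weight. So $h_+$ and $h_-$ are Chebyshev functions.

Since $H^\infty$ is positively homogeneous, $\max\{h_+,c\}$ also satisfies \eqref{second} with $\tau=\infty$, for any constant $c$. For small $s$ we have $h_+(\exp_psv)=h_+(p)-\varepsilon s^2/2$. Hence, if $c$ is slightly less than $h_+(p)$, the compact solution set $\{h_+\le c\}$ is not convex. This proves the last assertion.

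Finally, let $h=\max\{h_+,h_-\}$. We have $h\ge\delta+(g_++g_-)/2$ with equality at $p$, so $0\in\partial h(p)$. At $u=sv+(3\varepsilon/8)s^2\nu$ the value of $h$ is $h(p)-\varepsilon s^2/8+O(s^4)$. So $p$ is not a minimizer, and iii) fails.
\end{proof}

The failure of iii) is related to Loeper's observation \cite{Loeper} that negative curvature destroys the maximum principle for the cost $d^2/2$ in optimal transport.

\section{Proximal Point Method for Chebyshev Functions}\label{sec:ppm}
We now study the sequence \eqref{ppm}, assuming only that $f$ is a Chebyshev function. The two main results are the following.

\begin{theorem}\label{t:main}
Let $f$ be a Chebyshev function. Let $\{p^k\}$ be generated by \eqref{ppm} with arbitrary $\lambda_k>0$ and $f(p^0)<\infty$, and put $T_k=\sum_{j<k}1/\lambda_j$.
\begin{itemize}
\item[i)] For every $q$ with $f(q)\le f(p^0)$ and every $k\ge1$,
\[
f(p^k)-f(q)\le\left(\frac{(f(p^0)-f(q))^2\,d^2(p^0,q)}{T_k}\right)^{1/3}.
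\]
In particular, $f(p^k)\to f^*$ if $T_k\to\infty$.
\item[ii)] Either $\sum_kd(p^k,p^{k+1})<\infty$, or $d(p^0,p^k)\to\infty$.
\item[iii)] If $U^*$ is nonempty and bounded and $T_k\to\infty$, then $\{p^k\}$ has finite length and converges to a point of $U^*$, and $f(p^k)-f^*=o(1/T_k)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:sharp}
On the hyperbolic plane there is a Chebyshev function $f$, with Lipschitz gradient and $U^*\ne\emptyset$, that has the following property. For every constant parameter $\lambda_k\equiv\lambda>0$ there is a nonempty open set of starting points for which $d(p^0,p^k)\to\infty$ and
\[
\liminf_{k\to\infty}\,k^{1/3}\big(f(p^k)-f^*\big)>0.
\]
\end{theorem}

\begin{remark}
The bound in i) involves neither the dimension nor the curvature. By Theorem \ref{t:sharp}, its exponent is optimal, and the boundedness of $U^*$ cannot be removed from iii). Item iii) applies to the example of Corollary \ref{c:flat}. That example has a nonconvex solution set, so it violates the convexity assumption {\bf h2} of \cite{BFO} at every level.
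\end{remark}

Theorem \ref{t:sharp} is proved in Section \ref{ex:hyp}. For Theorem \ref{t:main} we need three lemmas, in which its hypotheses are in force. Write
\[
d_k=d(p^k,p^{k+1}),\qquad\xi_k=\lambda_k\exp^{-1}_{p^{k+1}}p^k\in\partial f(p^{k+1}),\qquad g_k=\|\xi_k\|=\lambda_kd_k.
\]
The function $B_{\xi_k}$ is $g_k$-Lipschitz, and $B_{\xi_k}(p^k)=-g_kd_k$. So \eqref{bus} gives, for all $q$,
\begin{equation}\label{two}
f(p^k)-f(p^{k+1})\ge g_kd_k,\qquad f(p^{k+1})-f(q)\le g_k\big(d(p^k,q)-d_k\big).
\end{equation}

The distance to a minimizer need not decrease along the sequence. The second estimate below is our substitute for that monotonicity.

\begin{lemma}\label{l:rate}
Let $k\ge1$ and $\Delta_j=f(p^j)-f(q)$, and suppose that $\Delta_k>0$. Put $r_j=d(p^0,q)+\sum_{i<j}d_i$. Then
\[
T_k\Delta_k\le\max_{j<k}d^2(p^j,q),\qquad r_k\Delta_k\le r_0\Delta_0.
\]
\end{lemma}
\begin{proof}
Let $R=\max_{j<k}d(p^j,q)$ and $j<k$. By \eqref{two}, $g_j>0$ and $\Delta_{j+1}+g_jd_j\le\min\{\Delta_j,g_jR\}$. Therefore
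\[
\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{g_jd_j}{\Delta_{j+1}(\Delta_{j+1}+g_jd_j)}\ge\frac{d_j}{g_jR^2}=\frac1{\lambda_jR^2},
\]
and summation gives the first estimate. Since $d(p^j,q)\le r_j$, we also have $\Delta_{j+1}\le g_jr_j$. Hence
\[
r_{j+1}\Delta_{j+1}=r_j\Delta_{j+1}+d_j\Delta_{j+1}\le r_j(\Delta_{j+1}+g_jd_j)\le r_j\Delta_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:length}
If $\{p^k\}$ has an accumulation point $\bar p$, then $\sum d_k<\infty$.
\end{lemma}
\begin{proof}
By lower semicontinuity, $f(\bar p)\le f(p^k)$ for all $k$. Let $\mathcal B$ be the open ball with center $\bar p$ and radius $\rho\le1$. Suppose that $p^k,p^{k+1},q\in\mathcal B$ and $f(q)\le f(p^{k+1})$. By \eqref{bus} and Lemma \ref{l:hess}, with $C$ independent of $k$, $q$ and $\rho$,
\[
0\le B_{\xi_k}(q)\le-\langle\xi_k,\exp^{-1}_{p^{k+1}}q\rangle+C\|\xi_k\|\,d^2(p^{k+1},q).
\]
So the angle at $p^{k+1}$ between $p^k$ and $q$, when it is defined, has cosine at most $2C\rho$. Let $x_k$ and $y$ be the normal coordinates of $p^k$ and $q$ centered at $\bar p$. The cosine of the corresponding Euclidean angle differs from the Riemannian one by $O(\rho)$, uniformly in $\mathcal B$. Take $\varepsilon$ and $K$ from Lemma \ref{l:poly}, and fix $\rho$ so small that
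\[
\langle x_k-x_{k+1},y-x_{k+1}\rangle\le\varepsilon\|x_k-x_{k+1}\|\,\|y-x_{k+1}\|
\]
in this situation. Projecting $y-x_k$ on the direction of $y-x_{k+1}$, we obtain
\[
\|y-x_{k+1}\|\le\|y-x_k\|+\varepsilon\|x_k-x_{k+1}\|.
\]
Consequently, whenever $p^i,\ldots,p^N\in\mathcal B$, Lemma \ref{l:poly} applies to $x_i,\ldots,x_N,0$ and gives
\begin{equation}\label{trap}
\sum_{k=i}^{N-1}\|x_{k+1}-x_k\|+d(p^N,\bar p)\le Kd(p^i,\bar p).
\end{equation}
Choose $i$ with $Kd(p^i,\bar p)<\rho/2$. If $p^i,\ldots,p^N\in\mathcal B$, then $d(p^N,\bar p)<\rho/2$ by \eqref{trap}. Comparing $p^{N+1}$ with $\bar p$ in \eqref{ppm} shows that $d_N\le d(p^N,\bar p)$, so $p^{N+1}\in\mathcal B$. By induction, \eqref{trap} holds for all $N\ge i$. The lemma follows, since $\exp_{\bar p}$ is Lipschitz on bounded sets.
\end{proof}

\begin{lemma}\label{l:coer}
If $U^*$ is nonempty and bounded, then every set $\{f\le c\}$ is bounded.
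\end{lemma}
\begin{proof}
Take $p^*\in U^*$ and $R$ such that $U^*$ lies in the open ball of radius $R$ about $p^*$. There is $\mu>0$ with $f\ge f^*+\mu$ on the boundary sphere. Let $f(z)<\infty$ and $d(z,p^*)>R$. The continuous curve $t\mapsto P_t(z)$ starts at $z$. It satisfies $d(P_t(z),z)\le d(p^*,z)$ and $f(P_t(z))\le f^*+d^2(p^*,z)/(2t)$, so as $t\to\infty$ it accumulates in $U^*$. Hence some $p=P_t(z)$ lies on the sphere.

Apply \eqref{bus} with $\xi=t^{-1}\exp_p^{-1}z$. The choice $q=p^*$ gives $\mu\le\|\xi\|R$. The choice $q=z$ then gives
\[
f(z)\ge f(p)+\|\xi\|d(p,z)\ge f^*+\mu+\frac\mu R\big(d(z,p^*)-R\big)=f^*+\frac\mu Rd(z,p^*).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:main}}
\begin{proof}
In i) we may assume that $\Delta_k>0$. Lemma \ref{l:rate} gives $T_k\Delta_k\le r_k^2$, and then
\[
T_k\Delta_k^3\le(r_k\Delta_k)^2\le(r_0\Delta_0)^2.
\]
Item ii) is Lemma \ref{l:length}. In iii), the sequence is bounded by Lemma \ref{l:coer}, so it has finite length. Its limit $\bar p$ belongs to $U^*$ by i) and lower semicontinuity. Apply Lemma \ref{l:rate}, with $q=\bar p$, to the sequence started at $p^i$:
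\[
(T_k-T_i)\big(f(p^k)-f^*\big)\le\sup_{j\ge i}d^2(p^j,\bar p),\qquad k>i.
\]
Letting $k\to\infty$ and then $i\to\infty$, we get $T_k(f(p^k)-f^*)\to0$.
\end{proof}

\section{Examples}\label{sec:ex}
The first example proves Theorem \ref{t:sharp}. The second gives explicit nonconvex Chebyshev functions on the manifold of positive definite matrices considered in \cite{BFO}, and transfers the slow convergence to that manifold.

\subsection{Example}\label{ex:hyp}
Let $M=\{(x,y):y>0\}$ with the metric $(dx^2+dy^2)/y^2$. For $\zeta\in\mathbb R$ put
\[
h_\zeta(x,y):=\ln\frac y{(x-\zeta)^2+y^2}=s-\ln(1+R^2),\qquad s:=-\ln y,\quad R:=\frac{x-\zeta}y.
\]
Up to additive constants, $-h_\zeta$ is the Busemann function of the rays ending at the boundary point $\zeta$. For $\ell\ge100$ define
\[
\zeta(\ell):=-e^{-\ell},\qquad Q(\ell):=\ell-\ln(4\sqrt\ell),\qquad W(\ell):=\exp\int_{100}^\ell\frac{2\,dr}{Q(r)}.
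\]
We have $Q\ge0.96\,\ell$ and $Q'\le1$, and $W$ is increasing with $W(100)=1$. Since $1/Q(r)-1/r$ is integrable, $W(\ell)/\ell^2$ lies between two positive constants. Set
\[
\varphi_\ell:=\frac{h_{\zeta(\ell)}}{W(\ell)},\qquad\varphi_\infty:=0,\qquad\varphi:=\max_{\ell\in[100,\infty]}\varphi_\ell,\qquad f:=E_1\varphi.
\]
Both $\varphi_\ell(p)$ and $\grad\varphi_\ell(p)$ are continuous in $(\ell,p)\in[100,\infty]\times M$. The function $\varphi$ is nonnegative and $1$-Lipschitz, and it vanishes for $y\ge1$. As $0\le f\le\varphi$, we have $f^*=0$ and $U^*\neq\emptyset$.

Near the axis $x=0$, the function $\varphi$ decays like $1/s$ as $y\to0$. The logarithmic term in $Q$ will keep the iterates from crossing this axis (Claim \ref{c:bar}), and it is small enough to preserve the uniqueness in the next claim.

\begin{claim}\label{c:uni}
Let $\varphi(p)>0$. Then $G(\ell):=\varphi_\ell(p)$ has a unique maximizer $\ell(p)$. If $G(\ell_1)>0$ and $G'(\ell_1)<0$, then $\ell(p)\le\ell_1$.
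\end{claim}
\begin{proof}
The inequality $h_\zeta(p)>0$ means $(x-\zeta)^2<y-y^2$, so $\{G>0\}$ is an interval. It suffices to show that $G''<0$ at each zero of $G'$ in this interval.

Write $h(\ell)=h_{\zeta(\ell)}(p)$, $a=e^{-\ell}/y$ and $\beta=aR/(1+R^2)$. Differentiation in $\ell$ gives $R'=a'=-a$. Using $a/(1+R^2)=e^{h-\ell}$, we find
\begin{equation}\label{Gp}
h'=2\beta,\qquad\beta'=\beta^2-\beta-e^{2(h-\ell)},\qquad G'=\frac{2(\beta Q-h)}{QW}.
\end{equation}
At a zero of $G'$ with $G>0$ we have $h=\beta Q$ and $\beta>0$. Put $u=(\beta-1)Q$. Then $e^{2(h-\ell)}=e^{2u}/(16\ell)$, and
\[
(\beta Q-h)'=\beta(u+Q'-2)-\frac{Q}{16\ell}e^{2u}\le\beta(u-1)-0.06\,e^{2u}.
\]
This is negative if $u\le1$. If $u>1$, then $\beta=1+u/Q\le e^{u/2}$, and the inequality $w\le e^{w-1}$ with $w=3(u-1)/2$ gives
\[
\beta(u-1)\le\tfrac23e^{-5/2}e^{2u}<0.055\,e^{2u}.
\]
So $G''<0$ in both cases.
\end{proof}

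\begin{claim}\label{c:cheb}
Both $\varphi$ and $f$ are Chebyshev functions, and $\grad f$ is Lipschitz.
\end{claim}
\begin{proof}
By Danskin's formula, each $\xi\in\partial\varphi(p)$ is a convex combination of gradients of the functions $\varphi_\ell$ active at $p$. If $\varphi(p)>0$, only one is active, by Claim \ref{c:uni}. If $\varphi(p)=0$, at most one is active besides $\varphi_\infty$, because $\zeta\mapsto h_\zeta(p)$ is positive between two of its zeros. In all cases there are $\ell$ and $\theta\in[0,1]$ such that $\theta\varphi_\ell(p)=\varphi(p)$ and $\theta\grad\varphi_\ell(p)=\xi$. Thus $\varphi\ge\theta\varphi_\ell=\varphi(p)-B_\xi$. Theorem \ref{t:char} and Proposition \ref{p:oper} now give the first assertion.

Since $\varphi$ is $1$-Lipschitz, $\|\grad f\|\le1$. So the Hessians of the two bounds in \eqref{sand}, at the point of contact, have eigenvalues in $[-1,\coth1]\subset(-2,2)$. Hence, along each unit speed geodesic $\gamma$, the function $f(\gamma(r))+r^2$ is convex and $f(\gamma(r))-r^2$ is concave. It follows that
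\[
|f(\exp_pv)-f(p)-\langle\grad f(p),v\rangle|\le\|v\|^2,\qquad v\in T_pM.
\]
For a $C^1$ function, this estimate implies that $\grad f$ is $2$-Lipschitz with respect to parallel transport; see \cite{AF}.
\end{proof}

Fix $\lambda>0$ and put $t=1/\lambda$. For $y<1$ define $X=x/y$ and $Z=X\sqrt s$. The function $s$ is $1$-Lipschitz, and $X$ is the hyperbolic sine of the signed distance to the axis $x=0$. For large $s_0$ let
\[
D:=\{s\ge s_0,\ x\ge-e^{-100},\ Z\le-3/2\},\qquad\Gamma:=\{s\ge s_0,\ Z=-3/2\}\subset\partial D.
\]

\begin{claim}\label{c:bar}
The function $f$ tends to $0$ along $\Gamma$ as $s\to\infty$. If $s_0$ is large enough, then
\[
Z\big(\exp_p(\tau\grad f(p))\big)>-3/2,\qquad p\in\Gamma,\quad0<\tau\le t.
\]
\end{claim}
\begin{proof}
Let $p\in\Gamma$ and $\sigma=s(p)$. All asymptotic notation refers to $\sigma\to\infty$. At a point within distance $1$ of $p$ we have $s=\sigma+O(1)$ and $x=O(y)$. If $\varphi_\ell$ is active there and $\ell<\infty$, then $h_{\zeta(\ell)}\ge0$, so $e^{-\ell}\le|x|+\sqrt y$. For large $\sigma$ this gives $\ell\ge\sigma/3$. Hence, at such points, $\varphi=O(1/\sigma)$ and all subgradients of $\varphi$ have norm $O(\sigma^{-2})$. The first assertion follows, because $f\le\varphi$.

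Let $q$ be the point attaining the minimum in $E_1\varphi(p)$, and let $\xi=\exp_q^{-1}p\in\partial\varphi(q)$. Since $d(p,q)=\|\xi\|\le1$, we get $\|\xi\|=O(\sigma^{-2})$. By Proposition \ref{p:oper}, the geodesic $\gamma(\tau)=\exp_q\tau\xi$ satisfies $\gamma(1+\tau)=\exp_p(\tau\grad f(p))$. So it suffices to prove that $Z$ is strictly increasing along $\gamma|_{[0,1+t]}$. This segment contains $p$ and has length $O(\sigma^{-2})$. Therefore, on the segment,
\[
s=\sigma+o(1),\qquad X=-\frac{3/2+o(1)}{\sqrt\sigma}.
\]

We first locate the direction of $\xi$. At the point $q$, choose $\ell_1$ so that $R=2\sqrt s$ for $\zeta=\zeta(\ell_1)$. In the notation of \eqref{Gp}, $a=R-X$ and $\ell_1=s-\ln(2\sqrt s)+o(1)$. Thus
\[
Q(\ell_1)=s-\ln(8s)+o(1),\qquad h=s-\ln(4s)+o(1),
\]
\[
\beta=1+\frac{-RX-1}{1+R^2}=1+\frac{1/2+o(1)}s.
\]
So $h>0$ and $\beta Q-h=1/2-\ln2+o(1)<0$. By Claim \ref{c:uni}, $\xi=\grad\varphi_{\ell(q)}(q)\neq0$ with $\ell(q)\le\ell_1$. Hence $\gamma$ runs towards $\zeta=\zeta(\ell(q))$, and for this $\zeta$ we have $R\ge2\sqrt s$ at $q$.

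The unit tangent of $\gamma$ is $\grad h_\zeta=y(-2R,R^2-1)/(1+R^2)$. With dots denoting derivatives in arc length,
\[
\dot R=-R,\qquad\dot X=\frac{-2R-X(R^2-1)}{1+R^2},\qquad|\dot s|\le1.
\]
Thus $R\ge(2-o(1))\sqrt\sigma$ on the whole segment, and there
\[
\dot Z=\dot X\sqrt s+\frac{X\dot s}{2\sqrt s}\ge-1+\frac32-o(1)>0.\qedhere
\]
\end{proof}

\begin{claim}\label{c:inv}
There are $c>0$ and a nonempty open set $V\subset D$ such that $f\ge c/s$ on $D$ and the proximal map $P_t$ of $f$ sends $V$ into $V$.
\end{claim}
\begin{proof}
Since $\varphi_\ell$ is $(1/W(\ell))$-Lipschitz and $W\ge1$, we have $f\ge(h_{\zeta(\ell)}-1/2)/W(\ell)$. At a point of $D$ take $\ell=-\ln|x|$. Then $100\le\ell\le2s$ and $h_{\zeta(\ell)}=s$, so $f\ge(s-1/2)/W(2s)\ge c/s$ for some $c\in(0,1)$. On the side $x=-e^{-100}$ of $D$ we have $\ell=100$, and so $f\ge s-1/2$. Hence $f\ge c/s_0$ on $\partial D\setminus\Gamma$.

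Let $V=\{p\in\inter D:f(p)<c/s_0\}$, which is nonempty by Claim \ref{c:bar}. For $z\in V$, the continuous curve $\tau\mapsto P_\tau(z)$, $0<\tau\le t$, starts at $z$ and stays in $\{f<c/s_0\}$. If it left $V$, it would meet $\Gamma$ at some point $p=P_\tau(z)$. Then $z=\exp_p(\tau\grad f(p))$, and Claim \ref{c:bar} would give $Z(z)>-3/2$. This is false, since $z\in D$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{t:sharp}}
\begin{proof}
By Claim \ref{c:cheb}, $f$ is a Chebyshev function with Lipschitz gradient, and we have seen that $U^*\ne\emptyset$ and $f^*=0$. Take $p^0\in V$. By Claim \ref{c:inv} and item i) of Theorem \ref{t:main},
\begin{equation}\label{squeeze}
\frac c{s(p^k)}\le f(p^k)\le Ck^{-1/3},\qquad k\ge1.
\end{equation}
So $s(p^k)\to\infty$, and hence $d(p^0,p^k)\to\infty$. By \eqref{two}, $d_j^2\le t(f(p^j)-f(p^{j+1}))$. The Cauchy--Schwarz inequality then gives
\[
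\sum_{N\le j<2N}d_j\le\big(Ntf(p^N)\big)^{1/2}=O(N^{1/3}).
\]
Adding these estimates for $N=1,2,4,\ldots$, we obtain $s(p^k)\le s(p^0)+\sum_{j<k}d_j=O(k^{1/3})$. The first inequality in \eqref{squeeze} finishes the proof.
\end{proof}

\subsection{Example}
Let $M=\mathbb S^n_{++}$, $n\ge2$, be the cone of symmetric positive definite matrices, with the metric $\langle U,V\rangle=\tr(X^{-1}UX^{-1}V)$ at $X$. Let $\pi_r(X)$ be the leading $r\times r$ block of $X$.

\begin{claim}
The map $\pi_r:\mathbb S^n_{++}\to\mathbb S^r_{++}$ is a Riemannian submersion.
\end{claim}
\begin{proof}
At $X=I$ its differential is an orthogonal projection. The invertible lower triangular matrices $G$ act transitively by the isometries $X\mapsto GXG^T$, and $\pi_r(GXG^T)=G_r\pi_r(X)G_r^T$, where $G_r$ is the leading block of $G$.
\end{proof}

By Proposition \ref{p:oper}, $h\circ\pi_r$ is a Chebyshev function for every convex objective $h$ on $\mathbb S^r_{++}$. An instance is $F(X)=d^2(\pi_r(X),A)$, the misfit of a marginal covariance to a given matrix $A$. Such functions need not be convex. For $r=1$ and $A=1$ we have $F(X)=\ln^2X_{11}$. Along the geodesic $s\mapsto e^{-1}\exp(s(e_1e_2^T+e_2e_1^T))$ this function equals $(\ln\cosh s-1)^2$, so even its solution set is not convex.

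Next, $\mathbb S^2_{++}$ is the Riemannian product of a line and the surface $\{\det X=1\}$, which is the hyperbolic plane with distances multiplied by $\sqrt2$. This scaling only changes $\lambda$ by a factor $2$. Compose the function of Section \ref{ex:hyp} with the projection onto this surface and with $\pi_2$. Proposition \ref{p:oper} shows that the order $k^{-1/3}$ is attained on $\mathbb S^n_{++}$, for every $n\ge2$, by a Chebyshev function that has minimizers.

\section{Final Remarks}
On a Hadamard manifold that is not flat, unique solvability of all proximal subproblems is strictly weaker than convexity. It still guarantees convergence of the values, with the sharp exponent $1/3$, and convergence of the iterates when the solution set is nonempty and bounded. We have shown that this exponent is attained on the hyperbolic plane and on $\mathbb S^n_{++}$. We have not determined the worst-case exponent of each individual manifold, for instance of one whose curvature has compact support.

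\section{Appendix}
The mean width argument below goes back to Manselli and Pucci \cite{MP}. It was applied to convex proximal sequences in \cite{DDDL}, and to curves whose secants form slightly obtuse angles in \cite{DDD}. We add an induction, which is needed because our error terms accumulate with the length.

\begin{lemma}\label{l:poly}
For each $n$ there are $\varepsilon>0$ and $K\ge1$ with the following property. If $x_0,\ldots,x_N\in\mathbb R^n$ satisfy
\begin{equation}\label{poly}
\|x_{k+1}-x_j\|\le\|x_k-x_j\|+\varepsilon\|x_{k+1}-x_k\|,\qquad0\le k<j\le N,
\end{equation}
then $\sum_{k<N}\|x_{k+1}-x_k\|\le K\|x_N-x_0\|$.
\end{lemma}
\begin{proof}
Let $\kappa=(8(n+1))^{-1/2}$. Let $\omega>0$ be the normalized measure of the set of unit vectors within distance $\kappa$ of a given unit vector. Put
\[
c=\frac{\kappa\omega}3,\qquad K=\frac2c,\qquad\varepsilon=\frac1{2(n+1)K},
\]
so that $\varepsilon\le\min\{c/2,1/3\}$. Write $\delta_k=\|x_{k+1}-x_k\|$ and $\Lambda=\sum_{k<N}\delta_k$. We use induction on $N$, the cases $N\le1$ being trivial. For $k<i<j\le N$, summation of \eqref{poly} and the induction hypothesis for $x_k,\ldots,x_i$ give
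\begin{equation}\label{poly2}
\|x_i-x_j\|\le\|x_k-x_j\|+\varepsilon K\|x_i-x_k\|.
\end{equation}

Fix $k$ with $\delta_k>0$. By \eqref{poly} and the triangle inequality, $\|x_j-x_k\|\ge\delta_k/3$ for all $j>k$. Let $u_j$ be the unit vector in the direction $x_j-x_k$. For $k<i<j$,
\[
\|x_i-x_j\|\ge\langle x_j-x_i,u_j\rangle=\|x_j-x_k\|-\|x_i-x_k\|\langle u_i,u_j\rangle,
\]
so \eqref{poly2} gives $\langle u_i,u_j\rangle\ge-\varepsilon K$. Let $w$ be the point of least norm in the convex hull of the $u_j$. By Carath\'eodory's theorem it is a convex combination of at most $n+1$ of them. Hence $\|w\|^2\ge1/(n+1)-\varepsilon K=4\kappa^2$, and $\langle w/\|w\|,u_j\rangle\ge\|w\|\ge2\kappa$ for all $j>k$. So there is a set of unit vectors $\theta$, of measure $\omega$, such that $\langle\theta,x_j-x_k\rangle\ge\kappa\delta_k/3$ for all $j>k$.

Put $\mu_k(\theta)=\min_{j\ge k}\langle\theta,x_j\rangle$, which is nondecreasing in $k$. We have shown that the mean of $\mu_{k+1}-\mu_k$ over the unit sphere is at least $c\delta_k$. Summing over $k$ and using \eqref{poly} once more,
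\[
c\Lambda\le\max_i\|x_N-x_i\|\le\|x_N-x_0\|+\varepsilon\Lambda.
\]
Since $\varepsilon\le c/2$, we conclude that $\Lambda\le K\|x_N-x_0\|$.
\end{proof}

\end{document}
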